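# Parametrization of Minimal Stochastic Realizations of Stationary Gaussian Fields on Homogeneous Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the stochastic realization problem for stationary Gaussian fields indexed by the free group on $d$ generators, that is, by the homogeneous tree of degree $2d$. The models are stationary Markov models with a finite-dimensional state on each edge, and $d=1$ is discrete time. A field has such a model if and only if its Hankel ranks are finite. No coercivity, full-rank or stability assumption is needed. We parametrize the minimal models through an explicit system of linear matrix inequalities with a rank condition, and the minimal internal models through invariant subspaces. The classical equality between least state dimension and Hankel rank fails for every $d\ge2$: the dimension is at most twice the rank, and the factor two is attained. When $d$ is part of the input, it is NP-hard to decide whether the Hankel ranks can be attained, and undecidable whether they can be attained for some number of independent copies of the field.

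## I. Introduction and problem definition

Stochastic realization theory asks which finite-dimensional Markov models generate a given stationary process. In discrete time the answer is classical [1]–[4]. A model exists exactly when the Hankel matrix of the covariance has finite rank $n$, and the least state dimension is $n$. The models of dimension $n$ correspond to the solutions of the linear matrix inequality (LMI) of the positive real lemma. The internal ones, whose state is a function of the process, correspond to invariant subspaces. In the frequency domain this becomes a parametrization of minimal spectral factors. Baggio and Ferrante [5], building on [6], gave it for arbitrary rational spectral densities: the minimal factors of full column rank, causal or not, correspond to the left all-pass divisors of the conjugate phase function.

That function joins two extremal factors, one for each direction of time. This raises the question of what remains of the theory when the index set allows a notion of state but has no direction. Homogeneous trees are the basic case. Every edge still cuts the index set in two, but if the degree exceeds two, no direction to infinity is preserved by all translations.

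Gaussian models on trees have long been used in multiscale signal processing. Isotropic autoregressive fields are studied in [7], and [8] develops a system theory relative to a distinguished point at infinity. The realization methods of [9], [10] concern finite rooted trees and do not ask for stationarity. Spectral properties of invariant processes on trees are studied in [11]. We know of no earlier existence theorem or parametrization for stationary Markov models of a general stationary field.

We consider the following problem: *given a stationary Gaussian field on the free group, decide whether it has a stationary finite-dimensional Markov model, and describe all the minimal ones.* States are placed on edges, as they are in discrete time. The results are as follows.

1. Finite Hankel ranks are necessary and sufficient, and a positive real lemma for trees describes all minimal models. Their dimensions are at most twice the Hankel ranks, and this is sharp for every $d\ge2$ (Theorem 1).
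2. The models that are minimal among the internal ones correspond to maximal neutral invariant families of subspaces, and all have the same dimensions (Theorem 2). Unlike in discrete time, external noise can halve these dimensions (Section IV).
3. If $d$ is allowed to vary, attainability of the Hankel ranks is NP-hard, and attainability for some number of independent copies is undecidable. There is also a field that cannot attain its Hankel ranks although four independent copies of it can (Theorem 3).

Several tools are borrowed. The frame space and the geometric description of Markov models are due to Lindquist and Picci [4], and we adapt them to trees. Like the conjugate phase function, the frame space has size up to $2n$ and involves both directions of time. Lemma 1 is the usual Hankel argument, cf. [12]. Lemma 2 is the standard construction of a tree-indexed Markov chain, with covariances of the type studied by Haagerup and Bożejko [13], [14]. Matrices indexed by pairs of letters appear in [15]. For nearest-neighbor convolution operators, a finite-dimensional variational formula for the norm is due to Lehner [16]. Our rank condition has the shape familiar from reduced-order control [17]. The dimension count in Theorem 2 is Witt's argument for maximal isotropic subspaces, and the undecidability statement rests on a theorem of Slofstra [18].

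**Paper structure.** Section II defines the models and proves three lemmas. Section III contains the theorems and their proofs. Section IV works out a field on the tree of degree four. Section V lists what is left open.

**Notation.** $\mathbb F$ is the free group on $d\ge1$ generators, with identity $o$. The set $\mathcal A$ of *letters* consists of the generators and their inverses, and $\bar a:=a^{-1}$. The tree has vertex set $\mathbb F$ and edges $\{t,ta\}$. Removing an edge leaves two *half-trees* $T$ and $T^c$. The reduced words beginning with $a$ form the half-tree $T_a$, and $T_a^c=aT_{\bar a}$. Every half-tree is $tT_a$ for a unique pair $(t,a)$.

Random variables are real, centered and jointly Gaussian. For column vectors, $\langle u,v\rangle:=\mathbb E\,uv^\top$. Spans, membership in a subspace, and the orthogonal projection $E^X$ onto $X$ refer to components. The symbols $\oplus$, $\ominus$, $\vee$ denote orthogonal sum, orthogonal complement and closed sum. We write $M^\dagger$ for the Moore–Penrose inverse and $\succeq$ for the semidefinite order.

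## II. Background definitions and results

**Definition 1.** A function $\Lambda:\mathbb F\to\mathbb R^{m\times m}$ is *symmetric* if $\Lambda(t^{-1})=\Lambda(t)^\top$. It is a *covariance* if some field $y$ satisfies $\langle y(s),y(t)\rangle=\Lambda(s^{-1}t)$; such a field is *stationary*. The *Hankel ranks* of a symmetric $\Lambda$ are
$$n_a=n_{\bar a}:=\operatorname{rank}\,[\Lambda(s^{-1}t)]_{s\notin T_a,\ t\in T_a}.\tag{1}$$

For a stationary field, let $H$ be the closed span of all $y(t)$, and $H(T)$ that of the $y(t)$ with $t\in T$.

**Definition 2.** Let $\mathcal H\supseteq H$ be a Gaussian space with an orthogonal representation $U$ of $\mathbb F$ such that $U_sy(t)=y(st)$. Assign to each edge $e$ a finite-dimensional subspace $X_e\subseteq\mathcal H$, with $U_tX_e=X_{te}$. Let $S(T)$ be the closed span of $H(T)$ and of the $X_e$ such that $e$ has an endpoint in $T$. The family $X$ is a *realization* of $y$ if, for every edge $e$ with half-trees $T,T^c$,
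$$S(T)\ominus X_e\ \perp\ S(T^c)\ominus X_e.\tag{2}$$
We take $\mathcal H$ to be spanned by $y$ and the $X_e$, and write $X_a:=X_{\{o,a\}}$. Two realizations are *equivalent* if an isometry between their spaces matches $y$, $U$ and every $X_e$. A realization is

- *internal* if $\mathcal H=H$;
- *minimal* if $(\dim X_a)_{a\in\mathcal A}$ is minimal among realizations for the componentwise order;
- *tight* if $\dim X_a=n_a$ for all $a$.

Condition (2) says that the two sides of an edge are conditionally independent given its state. It implies $\dim X_a\ge n_a$, because covariances across the edge factor through $X_a$. For $d=1$ this is the Markovian representation of [4].

**Definition 3.** A *representation* of a symmetric $\Lambda$ consists of $\Lambda(o)$ and matrices $C_a\in\mathbb R^{m\times n'_a}$ and $A_{ab}=A_{ba}^\top\in\mathbb R^{n'_a\times n'_b}$ ($a\ne b$), with $n'_a=n'_{\bar a}$, such that for every nonempty reduced word
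$$\Lambda(a_1\cdots a_k)=C_{a_1}A_{\bar a_1a_2}\cdots A_{\bar a_{k-1}a_k}C_{\bar a_k}^\top.\tag{3}$$
Equivalently, $\Lambda(t)=C_aO(t)^\top$ for $t\in T_a$, where
$$O(a):=C_{\bar a},\qquad O(at):=O(t)A_{b\bar a}\quad(t\in T_b,\ b\neq\bar a).\tag{4}$$
The representation is *minimal* if, for each $a$, the matrices $O(t)$, $t\in T_a$, have trivial common kernel.

The next lemma does not need positivity. If $\Lambda$ is not a covariance, the $y(t)$ are formal symbols and $\langle\cdot,\cdot\rangle$ is the bilinear form defined by $\Lambda$.

**Lemma 1.** *A symmetric $\Lambda$ with finite Hankel ranks has a minimal representation. In every minimal representation $n'_a=n_a$. Moreover, there are $n_a$-vectors $h_a$, finite linear combinations of the $y(t)$ with $t\in T_a$, such that, with $\tilde h_a:=U_ah_{\bar a}$,*
$$\langle h_a,\tilde h_a\rangle=I,\qquad\langle y(o),h_a\rangle=C_a,\qquad\langle h_a,h_b\rangle=A_{ab}\quad(a\ne b),\tag{5}$$
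$$\langle y(t),\tilde h_a\rangle=O(t),\qquad\langle y(t),y(s)\rangle=\langle y(t),\tilde h_a\rangle\langle h_a,y(s)\rangle\qquad(t\in T_a,\ s\notin T_a).\tag{6}$$

*Proof.* For each pair $\{a,\bar a\}$ take a rank factorization of the Hankel matrix:
$$\langle y(t),y(as)\rangle=O(t)O(s)^\top\qquad(t\in T_a,\ s\in T_{\bar a}).\tag{7}$$
By symmetry of $\Lambda$, this identity is unchanged when $a$ and $\bar a$ are exchanged. Choose finitely many matrices $\Theta_t$ with $\sum_{t\in T_a}\Theta_tO(t)=I$, and set $h_a:=\sum_{t\in T_a}\Theta_ty(t)$. Then (7) gives (6) and $\langle h_a,\tilde h_a\rangle=I$.

Define $C_a$ and $A_{ab}$ by (5). By translation invariance and (6), $O(a)=\langle y(o),h_{\bar a}\rangle=C_{\bar a}$. Likewise $O(at)=\langle y(t),h_{\bar a}\rangle=O(t)A_{b\bar a}$ for $t\in T_b$, $b\ne\bar a$. Finally, (6) with $s=o$ gives $\Lambda(t)=C_aO(t)^\top$. So we have a minimal representation.

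If a minimal representation is given, (3) shows that its matrices $O(t)$ satisfy (7), and minimality makes (7) a rank factorization. The construction above then returns the given $C_a$ and $A_{ab}$, because (4) determines them from the $O(t)$. ∎

*Local data* consist of an $m$-vector $y_o$, finite-dimensional spaces $X_a$ that span a Gaussian space $\mathcal V$ together with $y_o$, and isometries $\iota_a:X_{\bar a}\to X_a$ with $\iota_{\bar a}=\iota_a^{-1}$. A realization has the local data $y_o=y(o)$, $X_a$ and $\iota_a=U_a|_{X_{\bar a}}$.

**Lemma 2.** *All local data come from a realization of some stationary field, and they determine it up to equivalence. With $J_a:=\iota_aE^{X_{\bar a}}$, every nonempty reduced word $t=a_1\cdots a_k$ and every $v\in\mathcal V$ satisfy*
$$E^{\mathcal V}U_tv=E^{X_{a_1}}U_tv=J_{a_1}\cdots J_{a_k}v.\tag{8}$$

*Proof.* We define isometric embeddings $\phi_t$ of $\mathcal V$ recursively, starting from $\phi_o=\mathrm{id}$. For a reduced word $t=sa$, let $\phi_t=\phi_s\iota_a$ on $X_{\bar a}$. Let $\phi_t$ map $\mathcal V\ominus X_{\bar a}$ onto a new space $\mathcal W_t$, orthogonal to $\mathcal V$ and to the other new spaces. Since $\iota_{\bar a}=\iota_a^{-1}$, the relation $\phi_{sa}=\phi_s\iota_a$ holds on $X_{\bar a}$ for all $s$ and $a$.

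Put $y(t):=\phi_ty_o$ and $X_{\{s,sa\}}:=\phi_sX_a$. If $T$ is the half-tree of an edge $e$ that does not contain $o$, then $S(T)=X_e\oplus\bigoplus_{t\in T}\mathcal W_t$, and these $\mathcal W_t$ are orthogonal to $S(T^c)$. This proves (2).

Now let $t=a_1\cdots a_k$ and $e=\{s,sa_1\}$. Since $X_e\subseteq\phi_s\mathcal V\cap\phi_{sa_1}\mathcal V$, (2) gives
$$E^{\phi_s\mathcal V}\phi_{st}v=E^{X_e}\phi_{st}v=E^{X_e}E^{\phi_{sa_1}\mathcal V}\phi_{st}v.$$
Also $E^{X_e}\phi_{sa_1}=\phi_sJ_{a_1}$. By induction on $k$, the displayed vector equals $\phi_sJ_{a_1}\cdots J_{a_k}v$. Hence $\langle\phi_su,\phi_{st}v\rangle$ does not depend on $s$, so $U_t\phi_s:=\phi_{ts}$ defines an orthogonal representation, and (8) holds.

The same computation applies to any realization, with $\phi_t=U_t|_{\mathcal V}$. It determines all inner products from the local data, which proves uniqueness. ∎

The proof exhibits a realization as a state-space model. Starting from any root, the output at a vertex and the states on its outgoing edges are linear functions of the incoming state plus independent noise.

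**Definition 4.** A *splitting family* in $(\mathcal H,U)$ assigns a closed subspace $N(T)$ to every half-tree so that

- (S1) $N(T)\perp H(T^c)$ and $N(T)\perp N(T^c)$;
- (S2) $N(T)\subseteq N(T')$ whenever $T\subseteq T'$;
- (S3) $U_tN(T)=N(tT)$.

**Lemma 3.** *If $N$ is a splitting family and the spaces*
$$X_e:=\mathcal H\ominus\big(N(T)\oplus N(T^c)\big)\tag{9}$$
*are finite-dimensional, they form a realization. Every realization arises in this way from exactly one splitting family in its own space $\mathcal H$.*

*Proof.* If an edge $f$ has an endpoint in $T$, one of its half-trees contains $T^c$, so $X_f\perp N(T^c)$ by (S2). With (S1), this gives $S(T)\ominus X_e\subseteq N(T)$, and (2) follows. Property (S3) gives $U_tX_e=X_{te}$.

Conversely, for a realization we have
$$\mathcal H=(S(T)\ominus X_e)\oplus X_e\oplus(S(T^c)\ominus X_e).$$
Hence $N(T):=S(T)\ominus X_e=\mathcal H\ominus S(T^c)$ is a splitting family satisfying (9). The inclusion proved above shows that it is the only one. ∎

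*Remark 1.* Realizations cover acausal spectral factors. Let $y(t)=\sum_sW(t^{-1}s)w(s)$, with $w$ white and $W$ square summable. Let $N(T)$ consist of the elements of the closed span of $\{w(s):s\in T\}$ that are orthogonal to $H(T^c)$. This is a splitting family, and the dimension of (9) is the sum of the ranks of the two off-diagonal blocks of $[W(t^{-1}s)]$ across $e$. For $d=1$ and rational $W$, that sum is the McMillan degree.

## III. Main results

Fix a symmetric $\Lambda$ with finite Hankel ranks and a minimal representation. For a family $P=(P_a)_{a\in\mathcal A}$ of symmetric $n_a\times n_a$ matrices, let $G(P)$ be the symmetric block matrix, indexed by $\{o\}\cup\mathcal A$, with blocks
$$G_{oo}=\Lambda(o),\qquad G_{oa}=C_a,\qquad G_{aa}=P_a,\qquad G_{ab}=A_{ab}\quad(a\ne b).$$
Let $G_a(P)$ be $G(P)$ without block row and block column $a$. Let $M_a$ be block column $a$ of $G(P)$ without its diagonal block; it does not depend on $P$. Define $\mathscr P$ as the set of solutions of the LMIs
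$$G_a(P)\succeq M_aP_{\bar a}M_a^\top,\qquad \Pi_a(P):=\begin{bmatrix}P_a&I\\ I&P_{\bar a}\end{bmatrix}\succeq0\qquad(a\in\mathcal A),\tag{10}$$
and put $r_a(P):=\operatorname{rank}\Pi_a(P)$.

The second inequality forces $P_a\succ0$. By a Schur complement, the first then says that $G(P)$ is positive semidefinite after its block $P_a$ is replaced by $P_{\bar a}^{-1}$. For $d=1$, the first inequalities are the forward and backward LMIs of the positive real lemma.

A *completion* of $P$ is the covariance matrix of a random vector $(y_o,(x_a)_a,(\tilde x_a)_a)$ such that, for all $a$,
$$\operatorname{cov}\xi=G(P),\qquad\operatorname{cov}(x_a,\tilde x_a)=\Pi_a(P),\qquad\langle u_a,\tilde x_a\rangle=M_aP_{\bar a}.\tag{11}$$
Here $\xi:=(y_o,(x_b)_b)$, and $u_a$ is $\xi$ with $x_a$ removed. Only the blocks $\langle\tilde x_a,\tilde x_b\rangle$ with $a\ne b$ are not prescribed by $P$.

**Theorem 1.** *Let $\Lambda$ be symmetric with finite Hankel ranks. Then $\Lambda$ is a covariance if and only if $\mathscr P\ne\emptyset$. In that case $\mathscr P$ has a largest element $\hat P$, and the following hold.*

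*(a) Every $P\in\mathscr P$ has a completion, and every completion defines a realization with $\dim X_a=r_a(P)$. Up to equivalence, the minimal realizations correspond one-to-one to the completions of those $P$ for which $(r_a(P))_a$ is minimal over $\mathscr P$ in the componentwise order.*

*(b) Up to equivalence, the tight realizations correspond one-to-one to the solutions of*
$$P_a\succ0,\qquad P_{\bar a}=P_a^{-1},\qquad G(P)\succeq0.\tag{12}$$

*(c) Every minimal realization satisfies $n_a\le\dim X_a\le2n_a$.*

*In particular, a stationary field has a realization if and only if its Hankel ranks are finite. For all $d\ge2$ and $n\ge1$ there is a stationary field with all $n_a=n$ whose realizations all have $\dim X_a\ge2n$ for every $a$.*

*Proof.* We first build realizations from points of $\mathscr P$ (Part I), and then points of $\mathscr P$ from realizations (Part II). Part III combines the two constructions, and Part IV proves sharpness.

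*Part I.* Let $P\in\mathscr P$ and fix $a$. Take $(x_a,\tilde x_a)$ with covariance $\Pi_a(P)$, and an independent $w$ with covariance $G_a(P)-M_aP_{\bar a}M_a^\top$. Set $u_a:=M_a\tilde x_a+w$. Then
$$\operatorname{cov}u_a=G_a(P),\qquad\langle u_a,x_a\rangle=M_a,\qquad\langle u_a,\tilde x_a\rangle=M_aP_{\bar a}.$$
We have obtained a joint law of $(\xi,\tilde x_a)$ in which $\xi$ has covariance $G(P)$, whichever $a$ was chosen. Draw $\xi$, and then draw the $\tilde x_a$ independently from their conditional laws given $\xi$. This yields a completion.

Now take any completion and set $X_a:=\operatorname{span}(x_a,\tilde x_a)$, a space of dimension $r_a(P)$. The pair $(\tilde x_{\bar a},x_{\bar a})$ also has covariance $\Pi_a(P)$. So $\iota_a\tilde x_{\bar a}:=x_a$ and $\iota_ax_{\bar a}:=\tilde x_a$ define local data, and Lemma 2 gives a field $y$ with a realization.

By (11), $u_a-M_a\tilde x_a$ is orthogonal to both $x_a$ and $\tilde x_a$, so $E^{X_a}u_a=M_a\tilde x_a$. Therefore
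$$J_ay_o=C_{\bar a}x_a,\qquad J_ax_b=A_{b\bar a}x_a\quad(b\ne\bar a).$$
By (8) and (4), $E^{\mathcal V}y(t)=E^{X_a}y(t)=O(t)x_a$ for $t\in T_a$. Hence $\langle y(o),y(t)\rangle=C_aO(t)^\top=\Lambda(t)$, and $\Lambda$ is the covariance of $y$.

By (6) and continuity we also have
$$E^{X_a}f=\langle f,\tilde h_a\rangle x_a\qquad(f\in H(T_a)).\tag{13}$$
In particular $x_a=E^{X_a}h_a$ and $\tilde x_a=U_ax_{\bar a}$. So the equivalence class of the realization determines the completion, and hence $P$.

*Part II.* Let $\Lambda$ be the covariance of $y$. The spaces
$$N_0(T):=H(T)\cap H(T^c)^\perp$$
form a splitting family in $H$. By (6), all $f\in H(T_a)$ and $g\in H(T_a^c)$ satisfy
$$f-\langle f,\tilde h_a\rangle h_a\in N_0(T_a),\qquad g-\langle g,h_a\rangle\tilde h_a\in N_0(T_a^c).\tag{14}$$
Thus $\hat X_a:=H\ominus(N_0(T_a)\oplus N_0(T_a^c))$ is spanned by the projections of $h_a$ and $\tilde h_a$ onto it. By Lemma 3, $\hat X$ is an internal realization. We call it the *frame realization*.

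Let $X$ be any realization, with splitting family $N$. Since $N_0(T)\subseteq H(T)\perp N(T^c)$, the family $N':=N\vee N_0$ is again splitting. Let $X'_a\subseteq X_a$ be the spaces (9) for $N'$, and put
$$x_a:=E^{X'_a}h_a,\qquad\tilde x_a:=E^{X'_a}\tilde h_a=U_ax_{\bar a},\qquad P_a:=\langle x_a,x_a\rangle.$$
We check (11) for $y_o=y(o)$.

By (S1), $h_a-x_a\in N'(T_a)$ and $\tilde h_a-\tilde x_a\in N'(T_a^c)$. Hence $\langle x_a,\tilde x_a\rangle=\langle h_a,\tilde h_a\rangle=I$, and $(x_a,\tilde x_a)$ has covariance $\Pi_a(P)$.

For $b\ne a$ we have $N'(T_a)\subseteq N'(T_b^c)$, so $h_a-x_a$ is orthogonal to $y(o)$, $h_b$ and $x_b$. By (5),
$$\langle y(o),x_a\rangle=C_a,\qquad\langle x_a,x_b\rangle=\langle h_a,x_b\rangle=\langle h_a,h_b\rangle=A_{ab}.$$
So $\xi$ has covariance $G(P)$.

By (14), $E^{X'_a}y(o)=C_a\tilde x_a$ and $E^{X'_a}h_b=A_{ba}\tilde x_a$ for $b\neq a$. Also $E^{X'_a}x_b=E^{X'_a}h_b$, because $h_b-x_b\in N'(T_a^c)$. Thus $E^{X'_a}u_a=M_a\tilde x_a$. This gives the last identity in (11). It also gives the first inequality in (10), because projection does not increase covariance.

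We conclude that $P\in\mathscr P$, and that $P$ has a completion whose vectors satisfy $x_a,\tilde x_a\in X_a$ and $\tilde x_a=U_ax_{\bar a}$. In particular $r_a(P)\le\dim X_a$.

*Part III.* Apply Part II to the frame realization, and call the results $\hat x_a$ and $\hat P$. Then $\hat P\in\mathscr P$, which with Part I proves the first assertion. Since $h_a-\hat x_a\in N_0(T_a)$, we have $\hat x_a\in H(T_a)$ and $\langle\hat x_a,\tilde h_a\rangle=I$. In a realization built from any $P\in\mathscr P$, (13) therefore gives $x_a=E^{X_a}\hat x_a$. Hence $P_a\preceq\hat P_a$.

By Parts I and II, the dimension vectors of realizations and the vectors $(r_a(P))_a$ have the same minimal elements. If $X$ is minimal, Part II forces $X_a=\operatorname{span}(x_a,\tilde x_a)$. By Lemma 2, $X$ is then equivalent to the realization built from this completion. This proves (a), and (c) follows from $n_a\le r_a(P)\le2n_a$.

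We have $r_a(P)=n_a$ exactly when $P_{\bar a}=P_a^{-1}$. If this holds for all $a$, then (10) reduces to (12). The completion is then unique, because $\tilde x_a=P_a^{-1}x_a$. This proves (b).

*Part IV.* Let $\Lambda(o)=\lambda I_n$, let $\Lambda(a)=I_n$ for all letters, and let $\Lambda$ vanish elsewhere. A minimal representation is $C_a=I_n$, $A_{ab}=0$. For positive definite $P_b$, the first inequality in (10) reads
$$P_{\bar a}+\sum_{b\ne a}P_b^{-1}\preceq\lambda I.\tag{15}$$
Put $q:=2d-1$. Summing over $a$ gives $\sum_a(P_a+qP_a^{-1})\preceq2d\lambda I$. Each term on the left is at least $2\sqrt q\,I$, with equality only for $P_a=\sqrt q\,I$.

So $\Lambda$ is a covariance exactly when $\lambda\ge2\sqrt q$. For $\lambda=2\sqrt q$, the only point of $\mathscr P$ is $P_a=\sqrt q\,I$. If $d\ge2$, then $q>1$ and $r_a(P)=2n$ for all $a$. ∎

*Remark 2.* The factor two is caused by stationarity alone. Fix an infinite ray in the tree. Set $N(T):=H\ominus H(T^c)$ if $T$ contains a tail of the ray, and $N(T):=N_0(T)$ otherwise. Then (S1) and (S2) hold, so the spaces (9) satisfy (2). They are the predictor spaces, of dimension $n_a$. Property (S3) is automatic only for $d=1$.

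We turn to internal realizations. Put $\Delta_a:=\hat P_a-\hat P_{\bar a}^{-1}\succeq0$. For $b\ne\bar a$, let $\Gamma_{ab}$ be block column $b$ of $\hat P_aM_{\bar a}^\top G_{\bar a}(\hat P)^\dagger$. A family of subspaces $V_a\subseteq\operatorname{im}\Delta_a$ is

- *invariant* if $\Gamma_{ab}V_b\subseteq V_a$ whenever $b\ne\bar a$;
- *neutral* if $v^\top\hat P_a^{-1}\Delta_{\bar a}^\dagger v'=0$ for all $a$, $v\in V_a$ and $v'\in V_{\bar a}$.

**Theorem 2.** *Let $y$ be a stationary field with finite Hankel ranks. The realizations that are minimal among the internal ones correspond one-to-one to the invariant neutral families $V$ that are maximal under inclusion. Their dimensions are*
$$\dim X_a=n_a+\operatorname{rank}\Delta_a-\dim V_a-\dim V_{\bar a},\tag{16}$$
*and these numbers are the same for all maximal $V$. Every internal realization contains one of these realizations.*

*Proof.* In this proof, $x_a$, $\tilde x_a$ and $u_a$ belong to the frame realization. Part I describes the realizations inside it, Part II passes to coordinates, and Part III compares dimensions.

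*Part I.* By (14),
$$H(T_a)=N_0(T_a)\oplus\operatorname{span}x_a,\qquad H(T_a^c)=N_0(T_a^c)\oplus\operatorname{span}\tilde x_a.$$
Consequently
$$H\ominus H(T_a^c)=N_0(T_a)\oplus Z_a,\qquad Z_a:=\hat X_a\ominus\operatorname{span}\tilde x_a.$$
As in the previous proof, every internal realization contains one whose splitting family contains $N_0$. By (S1) and (S3), such a family has the form
$$N_V(tT_a)=U_t\big(N_0(T_a)\oplus V_a\big),\qquad V_a\subseteq Z_a.$$

For arbitrary subspaces $V_a\subseteq Z_a$, the family $N_V$ satisfies (S1) exactly when $V_a\perp U_aV_{\bar a}$ for all $a$. Every inclusion of half-trees is a chain of translates of the inclusions $aT_b\subset T_a$ with $b\ne\bar a$. For such $a,b$ we have $U_aZ_b\subseteq N_0(T_a)\oplus Z_a$. So (S2) holds exactly when $E^{Z_a}U_aV_b\subseteq V_a$ for all $b\ne\bar a$.

When both conditions hold, the realization is
$$X_a=\hat X_a\ominus(V_a\oplus U_aV_{\bar a}).$$
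By Lemma 3, distinct families give distinct realizations. Formula (16) follows from $\dim\hat X_a=r_a(\hat P)=n_a+\operatorname{rank}\Delta_a$.

*Part II.* The space $Z_a$ is spanned by $\zeta_a:=x_a-\hat P_{\bar a}^{-1}\tilde x_a$, and $\langle x_a,\zeta_a\rangle=\langle\zeta_a,\zeta_a\rangle=\Delta_a$. Hence $\gamma_a(z):=\langle x_a,z\rangle$ is an isomorphism of $Z_a$ onto $\operatorname{im}\Delta_a$, with inverse $v\mapsto(\Delta_a^\dagger v)^\top\zeta_a$. From $U_a\zeta_{\bar a}=\tilde x_a-\hat P_a^{-1}x_a$ we get
$$\langle z,U_az'\rangle=-\gamma_a(z)^\top\hat P_a^{-1}\Delta_{\bar a}^\dagger\gamma_{\bar a}(z')\qquad(z\in Z_a,\ z'\in Z_{\bar a}).$$
So the first condition of Part I is neutrality.

For every letter $c$ we have $H(T_c^c)=\operatorname{span}u_c\oplus\bigoplus_{b\ne c}N_0(T_b)$. The vector $\tilde x_c$ lies in this space and is orthogonal to each of these $N_0(T_b)$. By (11),
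$$\tilde x_c=\hat P_{\bar c}M_c^\top G_c(\hat P)^\dagger u_c.\tag{17}$$
Let $z\in Z_b$ with $b\neq\bar a$. It is orthogonal to every block of $u_{\bar a}$ except $x_b$. Therefore
$$\gamma_a(E^{Z_a}U_az)=\langle x_a,U_az\rangle=\langle\tilde x_{\bar a},z\rangle=\Gamma_{ab}\gamma_b(z).$$
So the second condition of Part I is invariance. From now on we identify $Z_a$ with $\operatorname{im}\Delta_a$.

*Part III.* For an invariant family $V$, put $V_a^\circ:=\{z\in Z_a:z\perp U_aV_{\bar a}\}$. Then
$$N_{V^\circ}(T)=H\ominus\big(H(T^c)\vee N_V(T^c)\big).$$
This space increases with $T$, so $V^\circ$ is invariant.

Let $V$ and $V'$ be maximal invariant neutral families. The family $V+(V'\cap V^\circ)$ is invariant and neutral, so $V'\cap V^\circ=V\cap V'$. Likewise $V\cap V'^\circ=V\cap V'$. The pairing $\langle z,U_az'\rangle$ between $V'_a$ and $V_{\bar a}$ therefore has kernels $V_a\cap V'_a$ and $V_{\bar a}\cap V'_{\bar a}$. Computing its rank in two ways gives
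$$\dim V'_a-\dim(V_a\cap V'_a)=\dim V_{\bar a}-\dim(V_{\bar a}\cap V'_{\bar a}).$$
Adding the same identity for $\bar a$ gives $\dim V'_a+\dim V'_{\bar a}=\dim V_a+\dim V_{\bar a}$.

Thus all maximal families give the same dimensions. Every invariant neutral family lies in a maximal one, so every internal realization contains the realization of a maximal family. It is minimal among the internal ones exactly when it equals that realization. ∎

For $d=1$, the invariance conditions for $a$ and $\bar a$ decouple. The pairing is nondegenerate, since an element of $Z_a$ orthogonal to $U_aZ_{\bar a}$ lies in $\operatorname{span}x_a$ and is orthogonal to $\tilde x_a$. A maximal family then consists of any $\Gamma_{aa}$-invariant subspace of $\operatorname{im}\Delta_a$ and its annihilator, and (16) equals $n_a$. This is the zero-flipping part of the classical parametrization [4], [5]. For $d\ge2$ the conditions are coupled, and the zero family can be maximal.

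The last theorem shows that the nonconvex condition (12) can encode very general constraints. Let $\mathcal I=(\mathcal I_1,\dots,\mathcal I_\mu)$ be nonempty subsets of $\{1,\dots,\nu\}$. A *$k$-labeling* of $\mathcal I$ is a tuple of orthogonal projectors $F_1,\dots,F_\nu\in\mathbb R^{k\times k}$ with $\sum_{i\in\mathcal I_l}F_i=I$ for every $l$. We write $y^{(k)}$ for the field formed by $k$ independent copies of $y$.

**Theorem 3.** *From $\mathcal I$ one can compute, in time polynomial in $\mu+\nu$, an integer $d$ and a minimal representation, with rational entries and all $n_a=1$, of the covariance of a stationary field $y$ with the following property. For every $k\ge1$, the tight realizations of $y^{(k)}$ correspond one-to-one, up to equivalence, to the $k$-labelings of $\mathcal I$.*

*Consequently, for covariances given by minimal representations with rational entries, and with $d$ part of the input:*

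*(a) it is NP-hard to decide whether $y$ has a tight realization;*

*(b) it is undecidable whether $y^{(k)}$ has a tight realization for some $k$;*

*(c) for some $d$ there is a field $y$ with no tight realization such that $y^{(4)}$ has one.*

*Proof.* Part I expresses labelings by several matrix inequalities. Part II packs these into one covariance, and Part III shows that the packing creates no additional solutions. Part IV derives (a)–(c).

*Part I.* For positive definite $Q_1,\dots,Q_\nu\in\mathbb R^{k\times k}$ and a symmetric $R\in\mathbb R^{2\nu\times2\nu}$, consider
$$\operatorname{diag}(Q_1,\dots,Q_\nu,Q_1^{-1},\dots,Q_\nu^{-1})\succeq R\otimes I_k.\tag{18}$$
Let $v_l\in\mathbb R^\nu$ be the indicator vector of $\mathcal I_l$, and $c_l:=|\mathcal I_l|$. Define $K:=\mu+2$ matrices by
$$R_1=\tfrac14I,\qquad R_2=\begin{bmatrix}-I&\frac52I\\ \frac52I&-I\end{bmatrix},\qquad R_{l+2}=\operatorname{diag}\left(\frac{4v_lv_l^\top}{16c_l-15},\ \frac{4v_lv_l^\top}{c_l+15}\right).$$
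All have norm at most $4$ and diagonal entries at least $-1$.

For $R_1$, (18) puts the eigenvalues of each $Q_i$ in $[\frac14,4]$. For $R_2$, it says that each eigenvalue $\kappa$ satisfies $(\kappa+1)(\kappa^{-1}+1)\ge\frac{25}4$, that is, $\kappa\notin(\frac14,4)$. Together these say that
$$Q_i=\tfrac14I+\tfrac{15}4F_i,\qquad Q_i^{-1}=4I-\tfrac{15}4F_i$$
for orthogonal projectors $F_i$. For $R_{l+2}$, Schur complements turn (18) into
$$\sum_{i\in\mathcal I_l}Q_i^{-1}\preceq\tfrac{16c_l-15}4I,\qquad\sum_{i\in\mathcal I_l}Q_i\preceq\tfrac{c_l+15}4I.$$
These read $\sum_{i\in\mathcal I_l}F_i\succeq I$ and $\sum_{i\in\mathcal I_l}F_i\preceq I$. So the common solutions of (18) for $R_1,\dots,R_K$ correspond one-to-one to the $k$-labelings.

These solutions also satisfy (18) for $R=\frac1{10}I$ and for
$$R_0:=\begin{bmatrix}0&I\\ I&0\end{bmatrix}.$$

*Part II.* Let $L=2^\ell$ be the least power of two with $L\ge2^{15}K$, and let $\Omega:=\mathbb Z_2^\ell\times\mathbb Z_2^\ell$. The vectors $\chi_\omega(h):=L^{-1}(-1)^{\omega\cdot h}$, $\omega\in\Omega$, form an orthonormal basis of $\mathbb R^\Omega$. Partition $\Omega$ into three sets and define $R(\omega)$ on each:

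- $\Omega_0:=(\mathbb Z_2^\ell\times0)\cup(0\times\mathbb Z_2^\ell)$, on which $R(\omega):=R_0$;
- a set $\Omega_1$ of $K$ further points, on which $R(\omega)$ takes the values $R_1,\dots,R_K$;
- the remainder $\Omega_2$, on which $R(\omega):=\frac1{10}I$.

Put
$$B:=\sum_{\omega\in\Omega}R(\omega)\otimes\chi_\omega\chi_\omega^\top.$$
Then $\|B\|\le4$. Each column of $B-\frac1{10}I$ has squared norm at most $25(2L+K)/L^2\le75/L<1/400$. In particular, the diagonal entries of $B$ lie in $(\frac1{20},\frac3{20})$.

Let $d:=\nu L^2$. Take the indices $(i,h)$ of $B$, with $i\le\nu$ and $h\in\Omega$, as generators, and $(\nu+i,h)$ as their inverses. Let $m:=2d$, let $C_a$ be the $a$-th unit vector, and set
$$\Lambda(o):=\operatorname{diag}(1/B_{aa}),\qquad A_{ab}:=-B_{ab}.$$
This is a minimal representation with $n_a=1$, computable in polynomial time. Eliminating the block $\Lambda(o)$ shows that $G(P)\succeq0$ is equivalent to $\operatorname{diag}(P_a)\succeq B$.

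We claim that the constant family $P_a=5$ lies in $\mathscr P$. The second inequality in (10) is clear. For the first, we must show that $5I-B$ remains positive semidefinite when its $(a,a)$ entry is replaced by $\frac15-B_{aa}$. That entry exceeds $\frac1{20}$, the rest of its column has squared norm below $\frac1{400}$, and the complementary principal block is at least $I$. The claim follows, and $\Lambda$ is a covariance by Theorem 1.

Tensoring with $I_k$ gives a minimal representation for $y^{(k)}$. By Theorem 1(b), its tight realizations correspond to the $k\times k$ solutions of
$$P_a\succ0,\qquad P_{\bar a}=P_a^{-1},\qquad\operatorname{diag}(P_a)\succeq B\otimes I_k.\tag{19}$$

*Part III.* We show that (19) forces $P_{(i,h)}$ to be independent of $h$. Fix $i\le\nu$. Let $D:=\operatorname{diag}_h(P_{(i,h)})$, and expand $P_{(i,h)}=\sum_{\sigma\in\Omega}(-1)^{\sigma\cdot h}D_\sigma$. For $\omega\in\Omega_0$ and $\eta\in\mathbb R^k$, put $w:=\chi_\omega\otimes\eta$, so that
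$$Dw=\sum_\sigma\chi_{\omega+\sigma}\otimes D_\sigma\eta.$$
Test (19) on the vector with $w$ in block $i$, $Dw$ in block $\nu+i$, and zeros elsewhere. The left side is $2w^\top Dw$. On the right side, the terms of $B$ indexed by $\Omega_0$ also contribute $2w^\top Dw$. The other terms involve only the $(\nu+i,\nu+i)$ entries of the matrices $R(\cdot)$. Hence
$$\frac1{10}\sum_{\sigma:\ \omega+\sigma\in\Omega_2}\|D_\sigma\eta\|^2\ \le\sum_{\sigma:\ \omega+\sigma\in\Omega_1}\|D_\sigma\eta\|^2.$$

Sum this over $\omega\in\Omega_0$. The index $\sigma=0$ occurs on neither side. Each $\sigma=(\sigma_1,\sigma_2)\ne0$ occurs at most $K$ times on the right, and at least $L-1-K$ times on the left. Indeed, if $\sigma_1\neq0$, say, then $\omega+\sigma\notin\Omega_0$ for the $L-1$ points $\omega=(0,\omega_2)$ with $\omega_2\ne\sigma_2$. Since $L-1-K>10K$, we get $D_\sigma\eta=0$ for all $\sigma\ne0$ and all $\eta$.

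Thus $P_{(i,h)}=Q_i$ for some matrices $Q_i$. In the basis $\chi_\omega$, (19) now splits into the inequalities (18) for the matrices $R(\omega)$. By Part I, its solutions correspond one-to-one to the $k$-labelings.

*Part IV.* A $1$-labeling selects a set of indices that meets each $\mathcal I_l$ exactly once. Its existence is the NP-complete exact cover problem [19], which proves (a).

For (b), consider a finite linear system over $\mathbb Z_2$ in which every equation involves an unknown. An *operator solution* assigns to the unknowns Hermitian involutions $Y_j$ of a common finite size. Those occurring in one equation must commute, and their product must be $(-1)^\beta I$, where $\beta$ is the right-hand side. Operator solutions exist exactly when the associated linear system game has a perfect finite-dimensional strategy [20]. The latter property is undecidable [18].

We translate the system into subsets, in the manner of [21]. Introduce indices $(j,0)$ and $(j,1)$ for each unknown $j$. Introduce an index $[l,\alpha]$ for each equation $l$ and each assignment $\alpha$ of its unknowns that satisfies it. Take the subsets $\{(j,0),(j,1)\}$. For each $j$ occurring in $l$ and each $c\in\{0,1\}$, take also the subset
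$$\{[l,\alpha]:\alpha_j=c\}\cup\{(j,1-c)\}.$$
In a labeling, $F_{(j,c)}=\sum_{\alpha_j=c}F_{[l,\alpha]}$. The $F_{[l,\alpha]}$ with fixed $l$ therefore sum to $I$ and are mutually orthogonal. So $Y_j:=F_{(j,0)}-F_{(j,1)}$ is an operator solution. Conversely, the spectral projectors of an operator solution, taken jointly within each equation, give a complex labeling, and hence a real one of twice the size. This proves (b).

The Mermin–Peres square [22] is a system with no scalar solution and with a real operator solution of size four. This proves (c). ∎

## IV. A numerical example

Let $d=2$. Consider the scalar field with variance $\lambda$, covariance $1$ between neighbors, and covariance $0$ at larger distances. Both Hankel ranks equal $1$. By Part IV of the proof of Theorem 1, the field exists exactly for $\lambda\ge2\sqrt3$.

*Least dimensions.* Suppose that $r_a(P)=1$ for one generator $a$, so that $P_aP_{\bar a}=1$. Inequality (15) for the other generator $c$ gives
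$$\lambda\ge(P_a^{-1}+P_{\bar a}^{-1})+(P_{\bar c}+P_{\bar c}^{-1})\ge4.$$
Conversely, $P_a=1$ is feasible for $\lambda\ge4$. In the corresponding model the edges carry independent standard variables. The output at a vertex is the sum of its four edge variables and of independent noise of variance $\lambda-4$.

*Internal realizations.* The set $\mathscr P$ is preserved by the permutations of the letters that commute with inversion. So $\hat P_a=p$ for all $a$, where $p\ge\sqrt3$ is the larger root of $p+3/p=\lambda$. Formula (17) becomes
$$\tilde x_a=y(o)-\frac1p\sum_{b\ne a}x_b.$$
Thus $\Delta_a=p-1/p>0$ and $\Gamma_{ab}=-1/p$.

Suppose an invariant family has $V_b\ne0$. Then $V_a\ne0$ for every $a\ne\bar b$. Choosing $a\notin\{b,\bar b\}$ and repeating the argument gives $V_{\bar b}\ne0$, so the family is not neutral. By Theorem 2, the frame realization is the only minimal internal one. The table lists the dimensions along the two generators.

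| Variance | Hankel ranks | Minimal realizations | Minimal internal realization |
|---|---|---|---|
| $2\sqrt3\le\lambda<4$ | $(1,1)$ | $(2,2)$ | $(2,2)$ |
| $\lambda\ge4$ | $(1,1)$ | $(1,1)$ | $(2,2)$ |

*An explicit model.* For $\lambda=7/2$ we have $p=2$. The $x_a$ are independent with variance $2$. The variable $w:=y(o)-\frac12\sum_ax_a$ is independent of them and has variance $\frac32$. Moreover
$$\tilde x_a=\tfrac12x_a+w,\qquad U_aw=x_a-\tfrac12\tilde x_a=\tfrac34x_a-\tfrac12w.$$
Put $v(t):=\frac23U_tw$ and let $|t|$ be the word length. These identities and (8) give
$$\langle v(o),v(t)\rangle=\tfrac23\left(-\tfrac12\right)^{|t|},\qquad y(t)=\tfrac72v(t)+\sum_{a\in\mathcal A}v(ta).$$
The state on the edge $\{s,t\}$ is $(v(s),v(t))$. This model is minimal, although its dimension is twice the Hankel rank in both directions.

## V. Conclusions

For stationary Gaussian fields on free groups, finite Hankel ranks still characterize finite-dimensional stationary Markov models. An LMI still describes the minimal models, and invariant subspaces still describe the minimal internal ones. For $d\ge2$, however, the Hankel ranks determine the least dimensions only up to a sharp factor of two, and internal models need not be minimal.

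Two questions remain open. First, Theorem 3 uses trees of unbounded degree, and we do not know whether its conclusions hold for a fixed $d\ge2$. Second, we have parametrized Markov models and not spectral factors. By Remark 1 our lower bounds apply to square-summable spectral factors, but we have not determined which realizations come from one.
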